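\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}_{\mathcal{B}_d}}
\newcommand{\M}{\mathcal{M}^2_{\mathcal{B}_d}}
\newcommand{\ind}{\mathbf{1}}

\title{Depth-Bounds for Braid-Conforming Networks\\ via Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grillo, Hertrich, and Loho that a ReLU network conforming with the braid fan needs $\Omega(\log\log d)$ hidden layers to compute the maximum of $d$ numbers. The proof rests on one observation about inputs in $\{0,1\}^d$. If the argument of a conforming neuron is a polynomial of degree $k$ on these inputs, then its sign, whenever it is nonzero, can be found by reading $k^2$ input bits. The neuron therefore multiplies its argument by a polynomial of degree at most $k^2$. This replaces the induction over Boolean sublattices in the original proof and gives the full theorem with the same constants.
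\end{abstract}

\section{Introduction}

ReLU networks compute exactly the continuous piecewise linear functions, and $\lceil\log_2(d+1)\rceil$ hidden layers suffice for all such functions on $\R^d$ \citep{arora}. By a result of \citet{wang}, the depth needed in general is the depth needed for $\max\{0,x_1,\dots,x_d\}$. \citet{hertrich} conjectured that the logarithmic bound is optimal. \citet{bakaev} disproved this, and it is now known that two hidden layers always suffice \citep{brunck,zimmermann}.

A lower bound that grows with $d$ must therefore restrict the network. One natural restriction allows a neuron to bend only where two of the numbers $0,x_1,\dots,x_d$ are equal, as happens in a binary tree of pairwise maxima. Such networks are called \emph{$\B^0_d$-conforming}. \citet{hertrich} showed by computer that they need three hidden layers for $d=4$. The main theorem of \citet[Theorem~4.8 and Corollary~4.9]{ghl} shows that they need $\Omega(\log\log d)$ hidden layers, whatever their width and weights. To our knowledge, theirs has been the only proof of this theorem.

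\paragraph{Our contributions}
In Section~\ref{sec:loglog} we reprove this theorem at full strength (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). We keep the setting of \citet{ghl}. Neurons are viewed as set functions, conformity forbids opposite signs on nested sets, and one layer raises a parameter $k$ to at most $k^2+k$. We read this parameter as the degree of a polynomial.

The difficulty lies in the step from $k$ to $k^2+k$, and here our argument is different. \citet{ghl} show that the alternating sums of $F^+=\max\{0,F\}$ vanish on all large sublattices. They locate a sublattice on which $F$ is zero, transfer a drop of the parameter to all parallel sublattices, and apply induction on $k$, with a separate geometric argument for $k=1$. We instead exhibit a factorization
\[
F^+=H\cdot F,
\]
where $H$ is the output of a greedy procedure that asks $k$ rounds of at most $k$ questions. This needs no induction on $k$, no decomposition of lattices, and no M\"obius inversion. It also explains the bound: $H$ contributes $k^2$ and $F$ contributes $k$.

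The procedure starts from the fact that minimal positive sets are small and maximal negative sets are large. This is a variant of Lemma~4.5 of \citet{ghl}, and we prove it directly.

\paragraph{Further Related Work}
The greedy procedure is borrowed from query complexity. It is the strategy of \citet{blum}, \citet{hartmanis}, and \citet{tardos} for bounding decision tree depth by the product of the two certificate complexities. That decision trees give polynomials of low degree is also classical \citep{nisan}. Both arguments appear in the survey of \citet{buhrman}. What we add is the observation that they apply to the sign of a conforming neuron.

Depth lower bounds are also known under restrictions on the weights \citep{haase,averkov} or on the width \citep{safran}. \citet{das} studies the set function viewpoint for other arrangements.

\section{Preliminaries}

Appendix~\ref{sec:notation} collects the notation. Appendix~\ref{sec:proofs} contains all proofs, none of which relies on a cited result.

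\paragraph{The braid arrangement}
The hyperplanes $x_i=x_j$ divide $\R^d$ into the cones
\[
C_\pi=\{x\in\R^d \mid x_{\pi(1)}\ge\dots\ge x_{\pi(d)}\},
\]
one for each permutation $\pi$ of $[d]=\{1,\dots,d\}$. These are the maximal cones of the \emph{braid fan} $\B_d$. In the same way, the orderings of $0,x_1,\dots,x_d$ give the maximal cones of the fan $\B_d^0$. A function is \emph{compatible} with a fan if it is affine on each maximal cone.

Let $\V$ be the vector space of functions compatible with $\B_d$. It contains $\sigma_\emptyset=1$ and $\sigma_M(x)=\max_{i\in M}x_i$ for nonempty $M\subseteq[d]$. We put
\[
\V(k)=\operatorname{span}\{\sigma_M \mid M\subseteq[d],\ |M|\le k\}.
\]
In particular, $\V(1)$ is the space of affine functions.

\paragraph{Set functions and polynomials}
Let $\ind_S\in\{0,1\}^d$ be the indicator vector of $S\subseteq[d]$. Every $F\colon 2^{[d]}\to\R$ can be written as $F(S)=p(\ind_S)$ for a unique multilinear polynomial $p$, whose degree we denote by $\deg F$. Since $x_i^2=x_i$ on $\{0,1\}^d$, we have $\deg(FG)\le\deg F+\deg G$. Substituting $0$ or $1-x_i$ for a variable $x_i$ does not increase the degree.

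The \emph{set function of} $f\colon\R^d\to\R$ is $F(S)=f(\ind_S)$. On $\{0,1\}^d$, a maximum of $k$ variables is a polynomial of degree $k$. This leads to the following description of $\V(k)$.

\begin{lemma}\label{lem:degree}
A function $f\in\V$ lies in $\V(k)$ if and only if its set function has degree at most $k$.
\end{lemma}

\section{Conforming networks and signs}

In a \emph{rank-$2$-maxout network}, each neuron computes the maximum of two affine combinations of the neurons in the preceding layer, or of the inputs if it lies in the first layer. The output is an affine combination of the neurons in the last hidden layer. ReLU networks are the special case in which one of the two arguments of each maximum is zero.

A network is \emph{$\B_d$-conforming} if each neuron, as a function of the network's input, is compatible with $\B_d$, and likewise for $\B_d^0$. Let $\M(\ell)$ be the set of functions computed by $\B_d$-conforming rank-$2$-maxout networks with $\ell$ hidden layers.

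Given a set function $F$, call $S$ \emph{positive} if $F(S)>0$ and \emph{negative} if $F(S)<0$. We say that $F$ is \emph{sign-consistent} if no positive set contains, or is contained in, a negative set. Nested sets lie in a common cone of $\B_d$, where a change of sign would force $f^+=\max\{0,f\}$ to bend.

\begin{lemma}\label{lem:signs}
If $f$ and $f^+$ both lie in $\V$, then the set function of $f$ is sign-consistent.
\end{lemma}

\section{Doubly-logarithmic lower bound}\label{sec:loglog}

Our aim is to bound the degree of $F^+$ for sign-consistent $F$. On the subsets of a minimal positive set, such a function is a single monomial. This limits the size of the set.

\begin{lemma}\label{lem:small}
Let $F$ be sign-consistent with $\deg F\le k$. Then every inclusion-minimal positive set has at most $k$ elements, and every inclusion-maximal negative set omits at most $k$ elements of $[d]$.
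\end{lemma}

Now suppose that $S$ is unknown and that we may ask whether a given element belongs to it. We repeatedly pick a minimal positive set that could still be contained in $S$ and ask about all its elements. If $S$ is positive, we never run out of candidates. If $S$ is negative, each round uncovers a new element omitted by a fixed maximal negative superset of $S$, so we run out within $k$ rounds. Recording whether a candidate is left gives the function $H$ below.

\begin{proposition}\label{prop:gate}
Let $F$ be sign-consistent with $\deg F\le k$. Then $F^+=H\cdot F$ for some $H\colon 2^{[d]}\to\{0,1\}$ with $\deg H\le k^2$. In particular, $\deg F^+\le k^2+k$.
\end{proposition}

For example, the only minimal positive set of $F=x_1-x_2$ is $\{1\}$. The procedure gives $H=x_1$, and indeed $F^+=x_1(x_1-x_2)$ on $\{0,1\}^2$.

Applying Proposition~\ref{prop:gate} once per layer gives the theorem of \citet{ghl}.

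\begin{theorem}\label{thm:main}
For all $d\ge1$ and $\ell\ge0$, we have $\M(\ell)\subseteq\V(2^{2^\ell-1})$.
\end{theorem}

\begin{corollary}\label{cor:main}
If $d\ge 2^{2^\ell-1}$, then no $\B_d^0$-conforming ReLU or rank-$2$-maxout network with $\ell$ hidden layers computes $\max\{0,x_1,\dots,x_d\}$.
\end{corollary}

\section{Conclusion and Limitations}

The doubly-logarithmic bound holds because, on Boolean inputs, a shallow decision tree decides whether a conforming neuron passes on its argument. Our proof recovers the known bound and does not narrow the gap between $\log\log d$ and the upper bound of order $\log d$. We have not revisited the two further results of \citet{ghl}, on the maximum of five and of seven numbers. A bound linear in $k$ for $\deg F^+$ would close the gap up to a constant factor, and we do not know whether one holds.

\appendix

\section{List of notation}\label{sec:notation}

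\begin{tabular}{ll}
$\B_d$, $\B_d^0$ & Fans of the orderings of $x_1,\dots,x_d$ and of $0,x_1,\dots,x_d$\\
$\V$ & Functions that are affine on each cone of $\B_d$\\
$\V(k)$ & Span of the constants and the maxima $\sigma_M$ of at most $k$ coordinates\\
$\M(\ell)$ & Outputs of $\B_d$-conforming rank-$2$-maxout networks with $\ell$ hidden layers\\
$\deg F$ & Degree of the multilinear polynomial representing $F$\\
$F^+$ & $\max\{0,F\}$
\end{tabular}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
On $\{0,1\}^d$ we have $1-\sigma_M=\prod_{i\in M}(1-x_i)$ for $M\neq\emptyset$. Together with the constant $1$, these products for $|M|\le k$ span the multilinear polynomials of degree at most $k$. So the set functions of the members of $\V(k)$ are exactly those of degree at most $k$. Finally, a member of $\V$ is determined by its set function, because $C_\pi$ contains the $d+1$ affinely independent points $\ind_{\{\pi(1),\dots,\pi(i)\}}$ for $0\le i\le d$.
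\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $S\subseteq T$, and let $\pi$ list $S$ first and $T\setminus S$ next. Then $\ind_S,\ind_T\in C_\pi$, so $f$ and $f^+$ are affine on the segment between these points. Suppose that $f$ has opposite signs at the two ends. Then $f$, and hence $f^+$, vanishes at an interior point. But $f^+$ is zero at one end and positive at the other, so it is positive at every interior point, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $A$ be a minimal positive set. Its proper subsets are not positive by minimality, and not negative by sign-consistency. Setting the variables outside $A$ to zero therefore turns $F$ into the monomial $F(A)\prod_{i\in A}x_i$, and so $|A|\le k$. For the second claim, apply the first to $S\mapsto -F([d]\setminus S)$, which is again sign-consistent and of degree at most $k$.
\end{proof}

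\begin{proof}[Proof of Proposition~\ref{prop:gate}]
Fix an order of the minimal positive sets. We examine an input $S\subseteq[d]$ by asking questions of the form ``is $i\in S$?''. A minimal positive set is a \emph{candidate} as long as none of its elements has received the answer ``no''. Define $H$ by the following procedure.
\begin{quote}
Repeat $k$ times: if there is a candidate, take the first one and ask about all its elements.
At the end, put $H(S)=1$ if a candidate is left, and $H(S)=0$ otherwise.
\end{quote}

If $F(S)>0$, then $S$ contains a minimal positive set. This set remains a candidate throughout, so $H(S)=1$.

If $F(S)<0$, let $Z$ be the complement of a maximal negative set containing $S$. Then $|Z|\le k$ by Lemma~\ref{lem:small}. Every positive set meets $Z$ by sign-consistency, and every question about an element of $Z$ is answered ``no''. Hence, at any time, each candidate contains an element of $Z$ that has not yet been asked about. If a candidate were left at the end, then it and the $k$ candidates taken before would supply $k+1$ distinct elements of $Z$. So $H(S)=0$.

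Thus $F^+(S)=H(S)F(S)$ in both cases, and trivially also when $F(S)=0$.

By Lemma~\ref{lem:small}, a run of the procedure asks at most $k^2$ questions. If it receives ``yes'' on the set $I$ and ``no'' on the set $J$, then the inputs that produce this run have the indicator function $\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$. The function $H$ is the sum of these products over the distinct runs with output $1$. Hence $\deg H\le k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a neuron $g=\max\{f_1,f_2\}\in\V$ with $f_1,f_2\in\V(k)$, and put $f=f_1-f_2\in\V(k)$. Then $f^+=g-f_2\in\V$. By Lemmas~\ref{lem:degree} and~\ref{lem:signs}, the set function $F$ of $f$ has degree at most $k$ and is sign-consistent. The set function of $f^+$ is $F^+$, so Proposition~\ref{prop:gate} and Lemma~\ref{lem:degree} give $g=f_2+f^+\in\V(k^2+k)$.

Let $k_0=1$ and $k_{j+1}=k_j^2+k_j$. The inputs lie in $\V(k_0)$, and each $\V(k)$ is a vector space containing the constants. Going through the layers in order, all affine combinations of the neurons in layer $j$ therefore lie in $\V(k_j)$. In particular, the output lies in $\V(k_\ell)$. Since $2k_{j+1}\le(2k_j)^2$, we have $2k_\ell\le 2^{2^\ell}$.
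\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Given such a network, substitute $x_i-x_{d+1}$ for its $i$-th input. This linear map sends each maximal cone of $\B_{d+1}$ into one of $\B_d^0$. We obtain a $\B_{d+1}$-conforming network with $\ell$ hidden layers that computes $\sigma_{[d+1]}-x_{d+1}$. Its set function $1-\prod_{i=1}^{d+1}(1-x_i)-x_{d+1}$ has degree $d+1>2^{2^\ell-1}$, contradicting Theorem~\ref{thm:main} and Lemma~\ref{lem:degree}.
\end{proof}

\end{document}
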